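# ACCELERATED CONVERGENCE RATE OF MOMENTUM WITH GRADIENT RESTART

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kizilkale, Chandrasekaran and Gu proved linear convergence of MAGR, the heavy-ball iteration that discards its momentum whenever the momentum has positive inner product with the gradient. For condition number $\kappa$, their estimates allow order $\kappa^4$ iterations per digit of accuracy. We prove that $O(\kappa)$ iterations per digit suffice for arbitrary momentum coefficients in $[0,1]$. If the coefficient is one, or close to one, then $O(\sqrt\kappa+\delta\kappa)$ suffice, where $\delta$ measures the relative variation of the Hessian. Hence MAGR attains the optimal order $\sqrt\kappa$ on quadratics, and asymptotically on every twice continuously differentiable strongly convex function with Lipschitz gradient. It does so in every dimension and without knowing the strong convexity constant. A piecewise quadratic function of two variables shows that the general bound has the right order, and that the dependence on $\delta$ is sharp up to a factor $\log(2/\delta)$.

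**Key words.** Heavy-ball method, gradient restart, acceleration, strong convexity, lower bounds.

**AMS subject classifications.** 90C25, 65K05, 68Q25

## 1. Introduction.

Momentum can reduce the number of gradient steps per digit of accuracy from order $\kappa=L/\mu$ to order $\sqrt\kappa$, where $\mu$ is the strong convexity constant and $L$ is the Lipschitz constant of the gradient [11, 13]. For methods that move in the span of past gradients, no better dimension-free order is possible, even on quadratics [11, Theorem 2.1.13]. The classical parameter choices require $\mu$, which is seldom available. There are restart schemes that recover the optimal order by estimating $\mu$ or the right restart period [1, 4]. A much simpler rule, due to O'Donoghue and Candès [12], is to restart when the momentum points uphill. By following the slowest mode of a quadratic, they predicted that this rule also gives the order $\sqrt\kappa$.

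The proved rates for this rule are weaker than the prediction. Kizilkale, Chandrasekaran and Gu [6, Theorem 3.6] established linear convergence of its heavy-ball version, MAGR. With step size $\alpha$ and momentum coefficient $\beta$, their bound on the time between restarts is finite when $1-\beta^2<\alpha^2\mu^2$. It allows order $(\alpha\mu)^{-2}$ steps for a relative decrease of order $(\alpha\mu)^2$, and hence order $\kappa^4$ steps per digit. For Nesterov's iteration, Bao, Chen, Li and Shen [2] proved linear convergence, building on a contraction factor $1-(1-\alpha L)\alpha\mu/3$. Bao, Chen, Li and Sun [3] showed that for that iteration the test may never fire. Moursi, Pavlovic and Vavasis [10] proved an $O(k^{-2})$ bound in dimension one.

The work closest to our setting concerns motion without friction, which corresponds to $\beta=1$. For quadratics on $\mathbb R^n$ in continuous time, Teel, Poveda and Le [15] obtained a contraction by $(1+1/\kappa)^{-1}$ per restart and a restart time of at most $2n\pi/\sqrt\mu$; see [14, Remark 3.8]. Scagliotti and Colli Franzone [14] proved convergence of a discrete version without a rate, and Le and Teel [8] gave matrix inequality conditions for related schemes. Without restart, no constant tuning accelerates the heavy-ball method on all smooth strongly convex functions [5]. That proof uses cycles, which a descent method such as MAGR cannot have.

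This paper determines when MAGR accelerates. For $\alpha=1/L$ and $1-1/\kappa\le\beta^2\le1$, our main result (Theorem 3.5) implies

$$f(x_k)-f(x^*)\le C\kappa\exp\Big(-\frac{c\,k}{\sqrt\kappa+\delta\kappa}\Big)\,(f(x_0)-f(x^*)).$$

Here $c$ and $C$ are absolute constants, and $\delta\in[0,1]$ measures the relative distance of $f$ from a quadratic. The range of $\beta$ contains that of [6], as well as the choice $\beta=1$, which needs no knowledge of $\mu$. We know of no earlier proof of a dimension-free accelerated rate for this algorithm. Section 4 treats twice differentiable functions, and Section 5 shows that the term $\delta\kappa$ is necessary up to a logarithm.

## 2. The Algorithm.

Throughout, $f:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, $0<\mu\le L$, and $x^*$ is its minimizer. For a positive definite matrix $H$ we write $\|x\|_H^2=x^THx$.

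**Definition 2.1.** *The function $f$ is $\delta$-quadratic on a convex set $U$ if there is a symmetric matrix $H$ with $\mu I\preceq H\preceq LI$ such that*

$$\|\nabla f(x)-\nabla f(y)-H(x-y)\|_{H^{-1}}\le\delta\|x-y\|_H\qquad(x,y\in U).\tag{1}$$

Condition (1) holds if $(1-\delta)H\preceq\nabla^2f\preceq(1+\delta)H$ on $U$. Quadratics have $\delta=0$, and every $f$ in our class is $1$-quadratic with $H=LI$. We will need (1) only on the ball

$$U(x_0)=\Big\{x:\ \|x-x^*\|\le2\sqrt{2(f(x_0)-f(x^*))/\mu}\Big\}.$$

The algorithm is that of [6], with a constant step size $0<\alpha\le1/L$ and coefficients $\beta_k\in[0,1]$. An iteration costs at most two gradient evaluations.

**Algorithm 1** MAGR [6]

```
Choose x_0 and set x_{-1} = x_0
for k ≥ 0 do
  z = β_k (x_k − x_{k−1}) − α ∇f(x_k)
  if ∇f(x_k + z)^T z > 0 then
    x_{k+1} = x_k − α ∇f(x_k)        (restart)
  else
    x_{k+1} = x_k + z
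  end if
end for
```

Replacing $f$ by $\alpha f$ and the step size by $1$ changes neither the iterates nor $\delta$ nor $\kappa$. In all lemmas and proofs we therefore assume

$$\alpha=1,\qquad0<\mu\le L\le1,\qquad x^*=0,\qquad f(x^*)=0.$$

The other results are stated in the original units. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and

$$v_k=x_k-x_{k-1},\qquad d_k=f_{k-1}-f_k,\qquad s_k=g_k^Tv_k,\qquad q_k=-g_{k-1}^Tv_k,\qquad m_k=x_k^Tv_k.$$

In Sections 3 and 4, the constants $c,C>0$ and those implied by $O(\cdot)$ are absolute.

## 3. Convergence rate of MAGR.

We use the standard inequalities $\mu\|x\|^2\le2f(x)$ and $2\mu f(x)\le\|\nabla f(x)\|^2\le2Lf(x)$.

A plain gradient step never points uphill at its endpoint, because $\nabla f(x_k-g_k)^Tg_k\ge(1-L)\|g_k\|^2\ge0$. Hence $s_k\le0$ for every iterate, and strong convexity gives

$$\tfrac\mu2\|v_k\|^2\le d_k\le q_k.\tag{2}$$

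Every step has the form $v_{k+1}=\hat\beta_kv_k-g_k$, where $\hat\beta_k=0$ at a restart and $\hat\beta_k=\beta_k$ otherwise. Therefore

$$q_{k+1}=\|g_k\|^2-\hat\beta_ks_k\ge\|g_k\|^2,\qquad
\|v_{k+1}\|^2-q_{k+1}=\hat\beta_kv_k^Tv_{k+1}\ge\hat\beta_k^2\|v_k\|^2.\tag{3}$$

Since $g_k^Tx_k\ge f_k$, we also have

$$m_{k+1}\le\hat\beta_km_k-f_k+\|v_{k+1}\|^2.\tag{4}$$

We first show that no choice of momentum makes MAGR slower, in order, than gradient descent.

**Proposition 3.1.** *For $0<\alpha\le1/L$ and arbitrary $\beta_k\in[0,1]$,*

$$f(x_k)-f(x^*)\le(1+\alpha\mu/10)^{-k}(f(x_0)-f(x^*)).$$

*Proof.* Write $v=v_{k+1}$, $q=q_{k+1}$ and $d=d_{k+1}$. If $v\ne0$, then $t=q/\|v\|^2$ lies in $[0,1]$ by (3). Since $s_{k+1}\le0$, the convex function $f$ is nonincreasing on the segment from $x_k$ to $x_{k+1}$. Thus

$$f_{k+1}\le f(x_k+tv)\le f_k-\frac{q^2}{2\|v\|^2}.$$

By (3), $q\ge\|v\|(\|v\|-\hat\beta_k\|v_k\|)$. It follows that

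$$\|v_{k+1}\|\le\hat\beta_k\|v_k\|+\sqrt{2d},\tag{5}$$

which is also true if $v=0$.

Put $\Phi_k=\mu m_k+\sqrt{2\mu f_k}\,\|v_k\|$. The second term dominates the absolute value of the first, so (2) gives $0\le\Phi_k\le4\sqrt{f_kd_k}$. From (2), (4) and (5),

$$\Phi_{k+1}\le\hat\beta_k\Phi_k-\mu f_k+2d+2\sqrt{\mu f_kd}\le\Phi_k-\tfrac\mu2f_k+4d.$$

So $V_k=4f_k+\Phi_k$ satisfies $V_{k+1}\le V_k-\mu f_k/2$. Also,

$$V_{k+1}\le4f_{k+1}+4\sqrt{f_{k+1}d}\le5f_{k+1}+4d\le5f_k.$$

Hence $(1+\mu/10)V_{k+1}\le V_k$. The result follows from $V_0=4f_0$ and $V_k\ge4f_k$. ∎

From now on $\beta_k=\beta$ is constant. The iterates then split into *runs*. A run starts at rest from a point that we relabel $x_0=x_{-1}$, and it follows $v_{k+1}=\beta v_k-g_k$. Its length $T\ge1$ is defined by

$$s_0,s_1,\dots,s_T\le0<s_{T+1},$$

with $T=\infty$ if the test never fires. In this notation $x_{T+1}$ is the rejected trial point. The gradient step that replaces it is the first step of the next run, which starts from $x_T$. A run starting at the minimizer stays there, so we consider only runs with $f_0>0$.

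In the next three lemmas we assume that

$$1-\mu\le\beta^2\le1,\qquad f\text{ is }\delta\text{-quadratic on }U(x_0),\qquad\varepsilon:=\delta+\sqrt\mu\le\varepsilon_0.\tag{6}$$

The absolute constant $\varepsilon_0\le1/3$ is fixed in Lemma 3.3. In particular, $1-\beta\le\mu$ and $\beta^2\ge8/9$.

For $k\le T$, the vectors $x_k$, $v_k$ and $x_k-g_k$ have norm at most $\sqrt{2f_0/\mu}$. So all points of the run, including $x_{T+1}=(x_T-g_T)+\beta v_T$, lie in $U(x_0)$.

The first lemma shows that long runs reduce the function value.

**Lemma 3.2.** *Assume (6) and let $1\le k\le T$. Then*

(a) $\|v_k\|^2\le8(f_0-f_k)$;

(b) $f_0-f_k\ge2^{-10}\min\{1,\mu k^2\}f_0$;

(c) $\|v_k\|^2\ge2^{-11}f_0$ *if* $\mu^{-1/2}\le k\le1/(2\mu)$.

*Proof.* (a) Let $\varphi(t)=-\nabla f(x_k-tv_k)^Tv_k$. Then $\varphi(0)\ge0$, $\varphi(1)=q_k$ and $\int_0^1\varphi=d_k$. By (1), $\varphi(t)-\varphi(0)$ lies between $\frac23t\|v_k\|_H^2$ and $\frac43t\|v_k\|_H^2$. Hence $q_k\le4d_k$. The second identity in (3), with $2v_{k-1}^Tv_k\le\|v_{k-1}\|^2+\|v_k\|^2$, now gives $\|v_k\|^2\le\|v_{k-1}\|^2+8d_k$. Summing proves (a).

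(b) First let $k\le\mu^{-1/2}$ and put $\Delta=f_0-f_k$. We show that $\Delta\ge\mu k^2f_0/256$. This is clear if $\Delta\ge f_0/18$. Otherwise (a) gives

$$f_j-\|v_{j+1}\|^2\ge f_0-9\Delta\ge f_0/2\qquad(j<k).$$

Since $\beta^k\ge1-\mu k\ge1/2$ and $m_0=0$, inequality (4) yields $m_k\le-kf_0/4$. On the other hand, $m_k^2\le\|x_k\|^2\|v_k\|^2\le16f_0\Delta/\mu$. This proves the claim. For larger $k$, apply the claim at $\lfloor\mu^{-1/2}\rfloor\ge\mu^{-1/2}/2$ and use the monotonicity of $f_k$.

(c) By (2) and (3), $\|v_j\|^2\ge\beta^2\|v_{j-1}\|^2+d_j$. Thus $\|v_k\|^2\ge\beta^{2k}(f_0-f_k)\ge(f_0-f_k)/2$, and (b) applies. ∎

Next we bound the length of a run. We use a quantity that must decrease during a run but is, up to small errors, a sum of pure oscillations. We test it against a weight whose Fourier transform has one sign at all high frequencies, a device familiar from Logan's extremal problems [9].

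**Lemma 3.3.** *If $\varepsilon_0$ is small enough, then (6) implies $T\le C_1\varepsilon/\mu$. If $f$ is quadratic and $\beta=1$, then $T<\pi/\sqrt\mu$ for every $\mu\le1$.*

*Proof.* Let $D_k=f_k+f_{k-1}-\|v_k\|^2$. For $1\le k\le T$, (2) and (3) give

$$\begin{aligned}D_{k-1}-D_k&\ge d_{k-1}+2d_k-(1-\beta^2)\|v_{k-1}\|^2\\&\ge\mu\|v_k\|^2-\tfrac\mu2\|v_{k-1}\|^2\ge\tfrac\mu4\|v_k\|^2>0.\end{aligned}\tag{7}$$

Here we used $\|v_k\|^2\ge\beta^2\|v_{k-1}\|^2$ and $v_1\neq0$. Suppose that $N$ is an integer with $\pi/\sqrt\mu\le N\le T$. Put $\psi=2\pi/N$ and $w_k=\sin k\psi$. Then

$$W:=\sum_{k=1}^{N-1}w_kD_k=\sum_{1\le k<N/2}w_k(D_k-D_{N-k})>0.\tag{8}$$

We now bound $W$ from above. Integrating (1) gives $|2f_k-\|x_k\|_H^2|\le\delta\|x_k\|_H^2$, so $\|x_k\|_H^2\le3f_0$. Define

$$\xi_k=x_{k+1}-2x_k+x_{k-1}+Hx_k=(Hx_k-g_k)-(1-\beta)v_k.$$

By (1) and Lemma 3.2(a),

$$\|\xi_k\|_{H^{-1}}\le\delta\|x_k\|_H+\sqrt\mu\,\|v_k\|=O(\varepsilon\sqrt{f_0}).\tag{9}$$

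Choose an orthonormal eigenbasis of $H$ and fix one coordinate. Write its eigenvalue as $\lambda=4\sin^2(\theta/2)$, where $\sqrt\mu<\theta\le\pi/3$, and mark this coordinate of a vector by a tilde. Set

$$A_k=\sin(\theta/2)(\tilde x_k+\tilde x_{k-1})-i\cos(\theta/2)\tilde v_k=-i\big(e^{i\theta/2}\tilde x_k-e^{-i\theta/2}\tilde x_{k-1}\big).$$

Then $A_0$ is real, and direct computation gives

$$A_{k+1}=e^{i\theta}A_k-ie^{i\theta/2}\tilde\xi_k,\qquad\operatorname{Re}A_k^2=\tfrac\lambda2(\tilde x_k^2+\tilde x_{k-1}^2)-\tilde v_k^2.$$

Also $|A_k|^2\le\frac\lambda2(\tilde x_k^2+\tilde x_{k-1}^2)+\tilde v_k^2$. Writing $\sum_\lambda$ for the sum over all coordinates, we obtain

$$D_k=\sum_\lambda\operatorname{Re}A_k^2+O(\delta f_0),\qquad\sum_\lambda|A_k|^2=O(f_0).\tag{10}$$

With $\omega=e^{2i\theta}$ we have $A_{k+1}^2=\omega A_k^2+r_k$, where $|r_k|\le|\tilde\xi_k|(|A_k|+|A_{k+1}|)$. Hence

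$$\sum_{k=1}^{N-1}w_kA_k^2=A_0^2\sum_{k=1}^{N-1}w_k\omega^k+\sum_{j=0}^{N-2}r_j\sum_{k=j+1}^{N-1}w_k\omega^{k-j-1}.\tag{11}$$

The relations $w_{k+1}+w_{k-1}=2w_k\cos\psi$ and $w_0=w_N=0$ give

$$\sum_{k=1}^{N-1}w_k\omega^k=\frac{(1-\omega^N)\sin\psi}{2(\cos2\theta-\cos\psi)}.$$

This number has nonpositive real part, since $0<\psi\le2\sqrt\mu<2\theta\le2\pi/3$.

The sequence $w_0,\dots,w_N$ has total variation at most $4$, and sums of consecutive powers of $\omega$ have modulus at most $1/\sin\theta$. By summation by parts, each inner sum in (11) has modulus at most $4/\sin\theta\le5/\sqrt\lambda$. By Cauchy–Schwarz, (9) and (10), we have $\sum_\lambda|r_j|/\sqrt\lambda=O(\varepsilon f_0)$. Taking real parts in (11) and summing over the coordinates gives

$$W\le CN\varepsilon f_0.\tag{12}$$

If $f$ is quadratic and $\beta=1$, take $H=\nabla^2f$. Then $\xi_k=0$ and the first relation in (10) is exact. Thus $W\le0$, contradicting (8). No such $N$ exists, and so $T<\pi/\sqrt\mu$.

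In the general case, suppose also that $8$ divides $N$ and that $4/\sqrt\mu\le N\le1/(2\mu)$. For $N/8\le k\le N/4$ we have $w_k\ge1/2$, and (7) with Lemma 3.2(c) gives

$$D_k-D_{N-k}\ge D_{N/4}-D_{3N/4}\ge cN\mu f_0.$$

So $W\ge cN^2\mu f_0$ by (8). Comparison with (12) gives $N\le C'\varepsilon/\mu$ for an absolute constant $C'\ge4$.

Now let $N$ be the least multiple of $8$ that exceeds $C'\varepsilon/\mu$, and set $\varepsilon_0=1/(2C'+16)$. Then $4/\sqrt\mu\le N\le(C'+8)\varepsilon/\mu\le1/(2\mu)$. The assumption $N\le T$ would be contradictory, so $T<(C'+8)\varepsilon/\mu$. ∎

A short run may barely change the function value, but it must reduce the gradient. In continuous time, the sign of a second derivative at the restart was used in [14, Lemma 3.6] to bound the gradient by the kinetic energy. We combine a discrete form of that sign condition with an almost conserved energy of the gradient itself.

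**Lemma 3.4.** *Under (6),* $\|g_T\|^2\le\frac45e^{C_2\varepsilon T}\|g_0\|^2$. *If $f$ is quadratic and $\beta=1$, then $\|g_T\|^2\le\frac45\|g_0\|^2$ for every $\mu\le1$.*

*Proof.* Define

$$E(g,v)=\|g\|^2+\|v\|_H^2-g^THv,\qquad E_k=E(g_k,v_k).$$

Since $H\preceq I$, the form $E$ lies between $\frac12$ and $\frac32$ times $\|g\|^2+\|v\|_H^2$. So $\sqrt E$ is a norm. It is invariant under the map $v'=v-g$, $g'=g+Hv'$, because

$$E(g',v')=g^Tg'+\|v'\|_H^2=\|g\|^2+v^THv'=E(g,v).$$

For $0\le k\le T$ the actual step is

$$v_{k+1}=v_k-g_k-(1-\beta)v_k,\qquad g_{k+1}=g_k+Hv_{k+1}+\zeta_{k+1},$$

where $\|\zeta_{k+1}\|\le\|\zeta_{k+1}\|_{H^{-1}}\le\delta\|v_{k+1}\|_H$. It differs from the invariant map by a vector of norm $O(\varepsilon\sqrt{E_k})$. Therefore

$$E_T\le e^{C\varepsilon T}E_0=e^{C\varepsilon T}\|g_0\|^2.\tag{13}$$

Next let $\sigma_k=s_{k+1}-\beta s_k=(g_{k+1}-g_k)^Tv_{k+1}-\|g_k\|^2$. By the definition of $T$,

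$$3\sigma_T+\sigma_{T-1}=3s_{T+1}-(3\beta-1)s_T-\beta s_{T-1}>0.$$

With $g=g_T$ and $v=v_T$, the formulas for the step give

$$\sigma_T=\|v-g\|_H^2-\|g\|^2+O(\varepsilon E_T),\qquad\sigma_{T-1}=\|v\|_H^2-\|g-Hv\|^2+O(\varepsilon E_T).$$

Expanding the squares verifies the identity

$$4E(g,v)=5\|g\|^2+3\big(\|v-g\|_H^2-\|g\|^2\big)+\big(\|v\|_H^2-\|g-Hv\|^2\big)+\|Hv\|^2+3g^T(I-H)g.$$

The last two terms are nonnegative. Hence $5\|g_T\|^2\le(4+C\varepsilon)E_T$, and (13) gives the first claim. If $f$ is quadratic and $\beta=1$, all error terms vanish. ∎

The main result follows by weighing the two kinds of progress against each other.

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following property. Let $0<\alpha\le1/L$ and $\sqrt{1-\alpha\mu}\le\beta\le1$, and let $f$ be $\delta$-quadratic on $U(x_0)$. Put $\varepsilon=\delta+\sqrt{\alpha\mu}$. Then for all $k\ge0$ the iterates of MAGR satisfy*

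$$f(x_k)-f(x^*)\le C\,\kappa^{\alpha\mu/\varepsilon^2}\exp\Big(-\frac{c\,\alpha\mu\,k}{\delta+\sqrt{\alpha\mu}}\Big)\,(f(x_0)-f(x^*)).$$

*The exponent $\alpha\mu/\varepsilon^2$ is at most one.*

*Proof.* If $\varepsilon>\varepsilon_0$, the claim follows from Proposition 3.1. Otherwise (6) holds for every run, since the balls $U(x_k)$ shrink. Put $\rho=\mu/\varepsilon$ and $\eta=a\mu/\varepsilon^2$, where $a\in(0,1/2]$ is an absolute constant chosen below. Then $\eta\le1/2$ and $\eta\varepsilon=a\rho$. Define

$$\Psi(x)=f(x)^{1-\eta}\Big(\frac{\|\nabla f(x)\|^2}{2\mu}\Big)^\eta,\qquad\text{so that}\qquad f\le\Psi\le\kappa^\eta f.$$

By Lemmas 3.2(b) and 3.4, and since $\log(5/4)>1/5$, a run of length $T$ multiplies $\Psi$ by at most $e^\Gamma$, where

$$\Gamma=-2^{-11}\min\{1,\mu T^2\}+\eta\,(C_2\varepsilon T-1/5).$$

If $C_2\varepsilon T\le1/10$, then $\Gamma\le-\eta C_2\varepsilon T=-aC_2\rho T$.

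If $C_2\varepsilon T>1/10$, then $\mu T^2\ge\rho T/(10C_2)$, while $1\ge\rho T/C_1$ by Lemma 3.3. So $\Gamma\le-c'\rho T+aC_2\rho T$ for an absolute constant $c'>0$. With $a=\min\{1/2,c'/(2C_2)\}$ we again get $\Gamma\le-aC_2\rho T$.

Return to the global numbering of the iterates. We may assume $f_k>0$. Let $k'\le k$ be the last index at which a run starts. Then $k'\ge k-C_1/\rho$ by Lemma 3.3, and

$$f_k\le\Psi(x_{k'})\le e^{-aC_2\rho k'}\Psi(x_0)\le e^{aC_1C_2}\kappa^\eta e^{-aC_2\rho k}f_0.\qquad∎$$

## 4. Twice differentiable functions.

Theorem 3.5 gives the accelerated exponent whenever $\delta=O(\sqrt{\alpha\mu})$. This always holds for quadratics, and it eventually holds whenever the Hessian is continuous.

### 4.1. Quadratics.

Here the constants are explicit.

**Corollary 4.1.** *If $f$ is quadratic, $0<\alpha\le1/L$ and $\beta=1$, then*

$$f(x_k)-f(x^*)\le\kappa\,(4/5)^{\lfloor k\sqrt{\alpha\mu}/\pi\rfloor}\,(f(x_0)-f(x^*)).$$

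*Proof.* Assume $f_k>0$. By Lemma 3.3, at least $\lfloor k\sqrt\mu/\pi\rfloor$ runs end by iteration $k$. By Lemma 3.4, each multiplies $\|\nabla f\|^2$ by at most $4/5$. Now use $2\mu f\le\|\nabla f\|^2\le2Lf$ and the monotonicity of $f_k$. ∎

### 4.2. Continuous and Lipschitz Hessians.

To apply Theorem 3.5 near the minimizer, we need a run that starts there. Unlike the iteration studied in [3], MAGR with $\beta$ in our range cannot avoid restarting.

**Lemma 4.2.** *If $\mu\le1/4$ and $1-\mu\le\beta^2\le1$, then every run has length $T\le15/\mu$, with no condition on $\delta$.*

*Proof.* By (3) the steps of the run are nonzero, so (2) gives $f_k>0$ for $k<T$. For these $k$ let $R_k=\|v_k\|^2/f_k$. For $1\le k<T$, (3) and (2) give

$$\|v_k\|^2\ge(1-\mu)\|v_{k-1}\|^2+2\mu f_{k-1},\qquad f_{k-1}\ge(1+\mu R_k/2)f_k.$$

Therefore $R_k\ge((1-\mu)R_{k-1}+2\mu)(1+\mu R_k/2)$. In particular $R_k\ge\frac34R_{k-1}$. With $P=R_{k-1}R_k$ this gives $R_{k-1}\le\sqrt{4P/3}\le P/4+4/3$, and so

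$$R_k-R_{k-1}\ge\mu\,(2-R_{k-1}+3P/8)\ge\mu(1+P)/8.$$

It follows that $\arctan R_k-\arctan R_{k-1}\ge\arctan(\mu/8)\ge\mu/9$. Hence $(T-1)\mu/9\le\pi/2$, which implies the claim. ∎

**Theorem 4.3.** *Let $0<\alpha\le1/L$ and $\sqrt{1-\alpha\mu}\le\beta\le1$, and let $x_0$ be arbitrary.*

(a) *If $f$ is twice continuously differentiable near $x^*$, then*

$$\limsup_{k\to\infty}\,(f(x_k)-f(x^*))^{1/k}\le e^{-c\sqrt{\alpha\mu}}.$$

(b) *Suppose that $\nabla^2f$ is $M$-Lipschitz on $U(x_0)$, let $r$ be the radius of this ball, and let $0<\tau<1$. Then $f(x_k)-f(x^*)\le\tau(f(x_0)-f(x^*))$ for all*

$$k\ge\frac C{\sqrt{\alpha\mu}}\log\frac{2\kappa}\tau+\frac C{\alpha\mu}\log\Big(1+\frac{Mr}\mu\Big).$$

*Proof.* For $\mu>1/4$ both claims follow from Proposition 3.1, so let $\mu\le1/4$. Take $H=\nabla^2f(0)$. On a ball where $f$ is twice continuously differentiable, (1) holds with $\delta=\sup\|\nabla^2f-H\|/\mu$.

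(a) By Proposition 3.1 and Lemma 4.2, either the minimizer is reached, or some run starts at a point $x$ such that $f$ is $\sqrt\mu$-quadratic on $U(x)$. Apply Theorem 3.5 from that point.

(b) The function $f$ is $\delta_k$-quadratic on $U(x_k)$, where $\delta_k=(Mr/\mu)\sqrt{f_k/f_0}$. If $\delta_0>1$, then Proposition 3.1 and Lemma 4.2 show that a run starts with $\delta_k\le1$ within $O(\mu^{-1}\log(1+\delta_0))$ steps.

Suppose a run starts with $\delta_k\le\delta$, where $\sqrt\mu\le\delta\le1$. Then $\delta\le\varepsilon\le2\delta$. By Theorem 3.5, $f$ decreases by a factor $4$ within $O(\delta/\mu+\delta^{-1}\log\kappa)$ steps. The run then in progress ends within $O(\delta/\mu)$ further steps, by Lemma 3.3 if $\varepsilon\le\varepsilon_0$ and by Lemma 4.2 otherwise. The next run starts with $\delta_k\le\delta/2$.

We begin with $\delta=\min\{1,\delta_0\}$ and halve until $\delta<\sqrt\mu$. Summing the two geometric series, this takes

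$$O\big(\min\{1,\delta_0\}/\mu+\mu^{-1/2}\log\kappa\big)$$

steps, and $\min\{1,\delta_0\}=O(\log(1+\delta_0))$. By Theorem 3.5, another $O(\mu^{-1/2}\log(2\kappa/\tau))$ steps give the required accuracy. ∎

## 5. Lower bounds.

We now show that a small jump in the Hessian can destroy acceleration. In the example, a resonance feeds energy into a stiff coordinate, whose oscillations force a restart before a flat coordinate has gathered speed. In this section all constants may depend on $\alpha L$, which is $L$ in our normalization, but on nothing else.

### 5.1. A resonant oscillator.

Fix an odd integer $p\ge5$ so large that, with $Q=2p+1$ and $\theta=2\pi/Q$, we have $\lambda:=4\sin^2(\theta/2)\le L/2$. For $\lambda_\pm$ near $\lambda$, let

$$h(y)=\tfrac12\lambda_+y^2\quad(y\ge0),\qquad h(y)=\tfrac12\lambda_-y^2\quad(y<0).$$

Consider the trajectory from rest,

$$y_{k+1}=y_k+\beta(y_k-y_{k-1})-h'(y_k),\qquad y_{-1}=y_0\ne0,\tag{14}$$

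and put $s_k^y=h'(y_k)(y_k-y_{k-1})$. For $\beta=1$ this recurrence belongs to the family of piecewise linear maps studied by Lagarias and Rains [7]. We derive the properties we need directly.

**Lemma 5.1.** *There are constants $c,C>0$ and $\bar\delta\in(0,1/2]$ with the following property. For each $\delta\in(0,\bar\delta]$ there are $\lambda_\pm$ and $b$, with $|\lambda_\pm-\lambda|\le\delta\lambda$ and $e^{c\delta}\le b\le2$, and for each integer $K\ge1$ there is $\gamma(\delta,K)>0$, such that every trajectory (14) with $0\le1-\beta\le\gamma(\delta,K)$ satisfies:*

(i) *For $0\le k\le K$ we have $s_k^y\le Cb^{2k}y_0^2$. Among any $Q$ consecutive indices in this range, some $k$ has $s_k^y\ge(cb^{2k}-C)y_0^2$.*

(ii) *If $0\le k<K$ and $s_{k+1}^y>s_j^y$ for all $0\le j\le k$, then $|y_k|\ge cb^k|y_0|$.*

*Proof.* We first construct a growing solution of the recurrence for $\beta=1$. Let $F(t)=-\sin((p+1)t)/\sin(pt)$. Then $F(\theta)=1$ and $F'(\theta)=Q\cot(\theta/2)>0$. Put $\theta_+=\theta+c_1\delta$, and define $\theta_-$ near $\theta$ by $F(\theta_+)F(\theta_-)=1$. Then $\theta_-=\theta-c_1\delta+O(\delta^2)$. Set $\lambda_\pm=4\sin^2(\theta_\pm/2)$. If $c_1$ and $\bar\delta$ are small, then $|\lambda_\pm-\lambda|\le\delta\lambda$ and $\lambda_+-\lambda_-\ge c\delta$. Define

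$$Y_j=\frac{\sin j\theta_+}{\sin\theta_+}\quad(0\le j\le p+1),\qquad Y_j=-B\,\frac{\sin((Q-j)\theta_-)}{\sin\theta_-}\quad(p\le j\le Q).$$

The two formulas give the same ratio $Y_{p+1}/Y_p=-F(\theta_+)=-1/F(\theta_-)$. Hence they agree at $j=p$ and $j=p+1$ for a unique $B>0$. Extend the sequence to all integers by $Y_{j+Q}=BY_j$.

Modulo $Q$, the term $Y_j$ is positive for $j=1,\dots,p$, negative for $j=p+1,\dots,2p$, and zero for $j=0$. The recurrence $Y_{j+1}-2Y_j+Y_{j-1}=-h'(Y_j)$ holds for $0<j<Q$ by the sine formulas. It holds at $j=Q$ because $Y_{Q\pm1}=\pm B$, and then everywhere by homogeneity.

The sequence $a_j=\sin jt/\sin t$ satisfies $(a_{j+1}-a_j)^2+4\sin^2(t/2)\,a_ja_{j+1}=1$. Applying this to both formulas for $(Y_p,Y_{p+1})$ and subtracting gives

$$B^2=1+(\lambda_+-\lambda_-)|Y_pY_{p+1}|.$$

As $\delta\to0$ we have $B\to1$ and $Y_j\to\sin j\theta$ for each $j$. So, for small $\bar\delta$, the number $b=B^{1/Q}$ satisfies $e^{c\delta}\le b\le2$, and

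$$cb^j\le|Y_j|\le Cb^j\qquad\text{whenever }Q\nmid j.$$

Next we solve (14) for $\beta=1$. Let $a=(p+1)/2$ if $y_0>0$, and $a=(3p+3)/2$ if $y_0<0$. Then $Y_a$ and $Y_{a-1}$ have the sign of $y_0$, and $2a-1$ is congruent to $p$ or $p+1$ modulo $Q$.

If $Y_i>0>Y_j$, then $i+j$ is congruent to a number in $[p+2,3p]$, and hence to neither $p$ nor $p+1$. So $Y_{a+k}$ and $Y_{a-1-k}$ never have opposite signs. They are also never both zero, since $Q\nmid2a-1$. As $h'$ is linear on each closed half-line, their sum solves the recurrence. The sum takes the same value at $k=-1$ and $k=0$. Thus

$$y_k=t\,(Y_{a+k}+Y_{a-1-k}),\qquad c|y_0|\le t\le C|y_0|.$$

In particular, for $-1\le k\le K$,

$$y_k=t\big(Y_{a+k}+O(b^{-k})\big),\qquad|y_k|\ge\tfrac t2\big(|Y_{a+k}|+|Y_{a-1-k}|\big).\tag{15}$$

The trajectory is continuous in $\beta$ and positively homogeneous in $y_0$. So (15) remains true for $1-\beta\le\gamma(\delta,K)$ if we increase the implied constant by one. That constant is still independent of $\delta$ and $K$.

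Let $S_j=h'(Y_j)(Y_j-Y_{j-1})$. Then $S_{j+Q}=b^{2Q}S_j$, and (15) gives

$$s_k^y=t^2\big(S_{a+k}+O(1)\big)\qquad(0\le k\le K).$$

As $\delta\to0$,

$$S_1\to\lambda\sin^2\theta>0,\qquad S_{1-p}-S_1\to\lambda(1-\cos\theta)\cos2\theta>0.$$

For small $\bar\delta$, both $S_1$ and $S_{1-p}-S_1$ are therefore at least a positive constant. The upper bound in (i) is immediate, and the lower bound follows by choosing $a+k\equiv1\pmod Q$.

If $Q\nmid a+k$, then (ii) follows from (15). If $Q\mid a+k$, then (15) gives $|y_k|\ge ctb^{-k}$, so it suffices to show that $b^k=O(1)$. This is clear for $k<p$. For $k\ge p$ it follows from the hypothesis of (ii), which gives

$$0>s^y_{k+1-p}-s^y_{k+1}=t^2\big(b^{2(a+k)}(S_{1-p}-S_1)+O(1)\big).\qquad∎$$

### 5.2. Sharpness of the rates.

**Theorem 5.2.** *Fix $\alpha L\in(0,1]$. There are constants $c,C>0$, depending only on $\alpha L$, such that the following hold for $\mu$-strongly convex functions on $\mathbb R^2$ with $L$-Lipschitz gradient.*

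(a) *Let $\beta=1$, $0<\delta\le1$ and $\ell=\delta^{-1}\log(2/\delta)$, and suppose that $\alpha\mu\ell^2\le c$. Then there are a function $f$, $\delta$-quadratic on $\mathbb R^2$, and a point $x_0\ne x^*$ such that*

$$f(x_k)-f(x^*)\ge\tfrac12e^{-C\alpha\mu\ell k}(f(x_0)-f(x^*))\qquad\text{for all }k\ge0.$$

(b) *For every constant $\beta\in[0,1]$ and every $\mu\le c/\alpha$, there are $f$ and $x_0\neq x^*$ such that*

$$f(x_k)-f(x^*)\ge\tfrac12e^{-C\alpha\mu k}(f(x_0)-f(x^*))\qquad\text{for all }k\ge0.$$

*Proof.* We may assume $\delta\le\bar\delta$, since the example for $\bar\delta$ serves for all larger $\delta$ after a change of constants. Let $K=\lceil C_3\ell\rceil$, with $C_3$ chosen below. We treat all $\mu$ and $\beta$ with

$$\mu K^2\le\tfrac14,\qquad\mu\le\lambda/2,\qquad1-\beta\le\gamma_0:=\min\{\gamma(\delta,K),1/(16K)\}.$$

Take $f(u,y)=\frac\mu2u^2+h(y)$, with $h$ from Lemma 5.1. It is $\mu$-strongly convex, has $L$-Lipschitz gradient, and is $\delta$-quadratic with $H=\operatorname{diag}(\mu,\lambda)$.

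Consider the trajectory without restarts that begins at rest from $(u_0,y_0)$, where $u_0>0$. Put $G=\mu u_0$ and $\nu_k=u_{k-1}-u_k$, so that $\nu_{k+1}=\beta\nu_k+\mu u_k$. Induction gives

$$0\le\nu_k\le kG,\qquad(1-\mu k^2)u_0\le u_k\le u_0\qquad(0\le k\le K).\tag{16}$$

The test quantity is $s_k=s_k^u+s_k^y$, where $s_k^u=-\mu u_k\nu_k\ge-kG^2$. For $k<K$,

$$s_{k+1}^u-s_k^u=\mu\nu_{k+1}^2-\mu^2u_k^2+(1-\beta)\mu u_k\nu_k\le\Big(\frac14-\frac9{16}+\frac1{16}\Big)G^2=-\frac{G^2}4.\tag{17}$$

Suppose that $y_0\neq0$ and that the run has length $T<K$. For $0\le j\le T$ we have $s_j\le0<s_{T+1}$, so (17) gives $s_{T+1}^y>s_j^y+G^2/4$. Taking $j=0$ and using Lemma 5.1(i), we get $b^T|y_0|\ge cG$. Lemma 5.1(ii) then gives

$$|y_T|\ge c_0G\ge c_0\mu u_T,\tag{18}$$

where $c_0\in(0,1]$ does not depend on $C_3$.

Conversely, suppose that $|y_0|\ge c_0\mu u_0$. We have $b^{2K}\ge(2/\delta)^{cC_3}$ and $K\le(C_3+1)(2/\delta)^2$. So we can fix $C_3$, independently of $\delta$, such that $K\ge Q$ and

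$$(cb^{2(K-Q)}-C)\,c_0^2>K,$$

with $c$ and $C$ as in Lemma 5.1(i). That lemma then provides $k\le K$ with $s_k^y>KG^2$, and hence $s_k>0$. Thus $T<K$.

Start MAGR at $(1,\sqrt\mu)$, which satisfies $|y_0|\ge c_0\mu u_0$ and $f_0\le\mu$. By (18) and induction, every run starts with $u>0$ and $|y|\ge c_0\mu u$, and has length less than $K$. By (16), the first $j$ steps of a run multiply $u$ by at least $1-\mu j^2\ge e^{-2\mu Kj}$. In the global numbering,

$$f_k\ge\tfrac\mu2u_k^2\ge\tfrac12e^{-4\mu Kk}f_0.$$

This proves (a).

For (b) take $\delta=\bar\delta$, so that $K$ and $\gamma_0$ are constants. The argument above covers $\beta\ge1-\gamma_0$. For $\beta<1-\gamma_0$, take $f(x)=\mu\|x\|^2/2$ and start at $(1,0)$. Put $\chi=2\mu/\gamma_0$, which is at most $\gamma_0/2$ for small $\mu$. If $0\le\nu_k\le\chi u_{k-1}$, then

$$0\le\nu_{k+1}\le\Big(\frac{\beta\chi}{1-\chi}+\mu\Big)u_k\le\big((1-\gamma_0/2)\chi+\mu\big)u_k=\chi u_k.$$

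By induction no restart occurs and $u_k\ge(1-\chi)^k$, which proves (b). ∎

## 6. Conclusions.

For a step size that is a fixed fraction of $1/L$ and any constant momentum in $[0,1]$, the worst case of MAGR over smooth strongly convex functions is $\Theta(\kappa)$ iterations per digit (Proposition 3.1 and Theorem 5.2(b)). With momentum one, the count improves to $O(\sqrt\kappa+\delta\kappa)$ on $\delta$-quadratic functions. It is therefore of the optimal order $\sqrt\kappa$ on quadratics, and asymptotically whenever the Hessian is continuous. The reason is that short runs contract the gradient, long runs contract the function value, and no run can last too long.

A factor $\log(2/\delta)$ remains between Theorem 3.5 and Theorem 5.2(a), and we have not closed this gap. The lower bounds are not claimed to be uniform as $\alpha L\to0$. Our proofs use the heavy-ball form of the update, and we make no claim about Nesterov's iteration.
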